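\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mres}{\mathbin{\vrule height 1.6ex depth 0pt width 0.13ex\vrule height 0.13ex depth 0pt width 1.3ex}}
\newcommand{\Ha}{\mathcal{H}^1}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dHa}{\dd\Ha}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cu}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gf}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ur}{\mathcal{U}}
\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{corr}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{examp}[thm]{Example}
\newtheorem{defin}[thm]{Definition}
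\newtheorem{assump}[thm]{Assumption}

\title{Branched transport as geometry optimization\\ beyond concave costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branched transport makes sense for every non-decreasing, subadditive and lower semi-continuous transportation cost, but its formulation as the optimization of a street network (urban planning) has been available only for concave costs. We remove this restriction by letting streets become congested. Every branched transport problem is then an urban planning problem. Conversely, urban planning with a general catalogue of congested streets has the value of a branched transport problem with an explicit cost. We also show that congestion cannot be avoided. For every non-concave cost there is a configuration of six points for which no optimal mass flux is the traffic of an optimal uncongested network, whatever maintenance cost is chosen.
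\end{abstract}

{\small\tableofcontents}

\section{Introduction}
Two variational models are widely used to explain the shape of transportation networks, branched transport \cite{Xia,MSM} and urban planning \cite{BB}. Accounts of them can be found in the monographs \cite{BCM} and \cite{BPSS}.

In \emph{branched transport} one pays $\tau(m)$ for carrying a mass $m$ over a unit distance. Flows merge because $\tau$ is subadditive, and Brancolini and Wirth \cite{BW18} developed the theory under essentially this hypothesis alone. Many natural costs are subadditive without being concave, the simplest being the number $\lceil m\rceil$ of lorries or pipes of unit capacity. Such costs lead to new phenomena. For instance, optimal networks may be forced to contain loops \cite[Rem.\,2.8]{BW18}.

In \emph{urban planning} the unknown is the street network itself. It determines a metric, and one minimizes the Wasserstein distance between homes and workplaces in this metric plus the cost of maintaining the streets.

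The classical urban planning problem was identified with one particular branched transport problem in \cite{BW16}. Lohmann, Schmitzer and Wirth \cite[Thm.\,1.3.4]{LSW} allowed streets of varying quality and obtained an urban planning formulation for every concave $\tau$. They gave a second proof for $\tau'(0)<\infty$ in \cite{LSWdual}. Both proofs write $\tau$ as an infimum of affine functions and therefore stop at concave costs, although a formulation of urban planning type was already envisaged in the subadditive setting of \cite[\S\,1.2]{BW18}. The present article treats all subadditive costs. We show that they correspond exactly to urban planning with \emph{congested} streets, and that the concave costs are exactly those for which uncongested streets suffice.

Our description of congestion by convex costs, tolls and a dual problem over metrics follows traffic theory \cite{BMW} and its continuous version \cite{CJS,BCPS}. Congested one-dimensional networks in a congested medium were considered in \cite{BCG}, where it is observed that minimizing sequences may develop multiple lanes. That a catalogue of cables generates a subadditive cost is familiar from buy-at-bulk design on finite graphs \cite{SCRS}. Here the source and sink are arbitrary measures, networks may have infinite length, and parallel lanes have to be realized as disjoint sets.

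The rest of the introduction describes the two models and states the results. Section~\ref{sec:flow} expresses the travel cost on a fixed congested network as a min-cost flow. The equivalence of the models is proved in Section~\ref{sec:equiv} and the necessity of congestion in Section~\ref{sec:rigid}.

\subsection{Branched transport with subadditive cost}
Throughout, $n\ge2$, $\Cu=[-1,1]^n$ and $0\cdot\infty=0$. The source $\mu_+$ and the sink $\mu_-$ are nonnegative Borel measures on $\Cu$ with the same, arbitrary, total mass $M\in(0,\infty)$. We use the class of costs from \cite[Def.\,1.1]{BW18}.

\begin{defin}[Transportation cost]
A \textbf{transportation cost} is a non-decreasing, subadditive and lower semi-continuous function $\tau:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$.
\end{defin}

Letting $s\searrow0$ in $\tau(m)\le\lceil m/s\rceil\tau(s)$ shows that
\[
\tau'(0)=\lim_{m\searrow0}\frac{\tau(m)}m=\sup_{m>0}\frac{\tau(m)}m\in(0,\infty].
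\]

\begin{defin}[Mass flux, branched transport problem]
A \textbf{mass flux} between $\mu_+$ and $\mu_-$ is an $\R^n$-valued Radon measure $\F$ on $\Cu$ with $\dv\F=\mu_+-\mu_-$ as distributions on $\R^n$. It is \textbf{polyhedral} if $\F=\sum_em_e\vec e\,\Ha\mres e$ for finitely many non-overlapping segments $e$ with unit directions $\vec e$ and weights $m_e>0$. The \textbf{branched transport cost} $\J^\tau[\F]$ is the infimum of $\liminf_k\sum_e\tau(m^k_e)\Ha(e)$ over all sequences of polyhedral mass fluxes $\F_k\ws\F$, with weights $m_e^k$, between measures $\mu^k_\pm\ws\mu_\pm$. The \textbf{branched transport problem} is to minimize $\J^\tau$ among all mass fluxes between $\mu_+$ and $\mu_-$.
\end{defin}

If the infimum is finite, then it is attained \cite[Thm.\,2.10]{BW18}.

\subsection{Urban planning with congestion}
A set is called \emph{rectifiable} if it is a countably $1$-rectifiable Borel subset of $\Cu$. We take the urban metric from \cite[Def.\,1.2.1, Lem.\,2.2.1]{LSW}, but admit Borel friction coefficients.

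\begin{defin}[Urban metric, Wasserstein distance]
Let $S$ be rectifiable and $a\in(0,\infty]$. A \textbf{friction coefficient} is a Borel function $b:S\to[0,\infty)$ with $b\le a$, always extended by $a$ to $\Cu\setminus S$. The \textbf{urban metric} and its \textbf{Wasserstein distance} are
\[
d_{S,a,b}(x,y)=\inf_\gamma\int_0^1b(\gamma)|\dot\gamma|\dd t,\qquad
W_{d_{S,a,b}}(\mu_+,\mu_-)=\inf_\pi\int d_{S,a,b}\dd\pi,
\]
where $\gamma$ ranges over the Lipschitz paths in $\Cu$ from $x$ to $y$, and $\pi$ over the nonnegative measures on $\Cu\times\Cu$ with marginals $\mu_+$ and $\mu_-$.
\end{defin}

The planner chooses the streets from a catalogue.

\begin{defin}[Catalogue, street network]
A \textbf{catalogue} $(Q,h,c,a)$ consists of
\begin{itemize}
\item a standard Borel space $Q$ of street types,
\item a Borel function $h:Q\times[0,\infty)\to[0,\infty]$ such that each $h(q,\cdot)$ is convex, lower semi-continuous and zero at $0$,
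\item a Borel \textbf{maintenance cost} $c:Q\to[0,\infty]$,
\item a cost $a\in(0,\infty]$ per mass and distance for walking, that is, for moving without a street.
\end{itemize}
It is \textbf{uncongested} if $h(q,m)=\beta(q)m$ for some $\beta:Q\to[0,\infty)$. A \textbf{street network} is a pair $(S,q)$ of a rectifiable set $S$ and a Borel map $q:S\to Q$.
\end{defin}

The number $h(q,m)$ is the total effort of a mass $m$ of commuters on a unit length of street of type $q$. It is non-decreasing in $m$, and the value $\infty$ models a capacity. Put
\[
h^*(q,b)=\sup_{m\ge0}\,bm-h(q,m).
\]
If each commuter is charged the marginal cost $b\in\partial_mh(q,m)$, then the total payment $bm$ consists of the effort $h(q,m)$ and a toll $h^*(q,b)$. The toll is only a transfer and is deducted from the cost.

\begin{defin}[Travel cost, urban planning problem]
The \textbf{travel cost} of a street network is
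\[
\T_a[S,q]=\sup_b\;W_{d_{S,a,b}}(\mu_+,\mu_-)-\int_Sh^*(q,b)\dHa,
\]
where $b$ ranges over the friction coefficients for which the integral is finite. The \textbf{urban planning problem} is to minimize
\[
\Ur[S,q]=\T_a[S,q]+\int_Sc(q)\dHa
\]
among all street networks.
\end{defin}

For an uncongested catalogue, $h^*(q,b)$ is $0$ if $b\le\beta(q)$ and $\infty$ otherwise. The supremum is then attained at $b=\min(\beta(q),a)$. In particular, if the street type is the friction coefficient itself, then $\Ur[S,b]=W_{d_{S,a,b}}(\mu_+,\mu_-)+\int_Sc(b)\dHa$ is the functional of \cite{LSW}.

\subsection{Summary of results}
We prove
\begin{itemize}
\item a Beckmann formula for the travel cost (Theorem~\ref{thm:beckmann}),
\item the equivalence of the two models for all subadditive costs (Theorems~\ref{thm:main} and~\ref{thm:all}), and
\item the failure of the uncongested model for every non-concave cost (Theorem~\ref{thm:rigid}).
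\end{itemize}

The first result says that $\T_a$ is the least total effort of the commuters. A mass flux $\F$ has a \emph{load} $m_\F$, a function with $|\F|\mres S=m_\F\Ha\mres S$ for all rectifiable $S$ (see Proposition~\ref{prop:gilbert}). Since one may walk alongside a crowded street, the effort of $\F$ on the network $(S,q)$ is
\[
\E_a[\F]=\int_Sh_a(q,m_\F)\dHa+a|\F|(\Cu\setminus S),\qquad
h_a(q,m)=\min_{0\le m'\le m}h(q,m')+a(m-m').
\]

\begin{assump}\label{ass}
For every $\lambda\in(0,a)$ the function $\omega_\lambda(x)=\sup_{0\le m\le M}\lambda m-h(q(x),m)$ is integrable with respect to $\Ha\mres S$.
\end{assump}

\begin{thm}[Beckmann formula for the travel cost]\label{thm:beckmann}
Every street network satisfies $\T_a[S,q]\le\inf_\F\E_a[\F]$, with the infimum over all mass fluxes. If $a<\infty$, then equality holds and the supremum defining $\T_a$ is attained. If $a\in(0,\infty]$ and Assumption~\ref{ass} is satisfied, then equality holds and the infimum is attained.
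\end{thm}

For uncongested streets Assumption~\ref{ass} means $\Ha(\{\beta(q)\le\lambda\})<\infty$ for all $\lambda<a$, so the theorem contains \cite[Thm.\,1.3.2]{LSW}. Its proof needs neither Go\l\k{a}b's theorem nor a selection of shortest paths.

The branched transport cost belonging to a catalogue is the price of the cheapest bundle of parallel lanes.

\begin{defin}[Effective cost]\label{def:eff}
The \textbf{effective cost} of a catalogue is
\[
\tau(m)=\inf\Big\{am_0+\sum_{i=1}^k\big(c(q_i)+h(q_i,m_i)\big)\Big\},
\]
with the infimum over $k\ge0$, $q_1,\dots,q_k\in Q$, $m_0\ge0$ and $m_1,\dots,m_k>0$ such that $m_0+\dots+m_k=m$. The catalogue is \textbf{regular} if $\tau$ is a transportation cost. It is \textbf{complete} if for each $m>0$ either $\tau(m)=am$ or $\tau(m)=c(q)+h_a(q,m)$ for some $q\in Q$.
\end{defin}

The effective cost is always non-decreasing and subadditive. Regularity thus means that $0<\tau(1)<\infty$ and that $\tau$ is lower semi-continuous. The latter is automatic in most cases (Remark~\ref{rem:regular}).

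\begin{thm}[Equivalence of urban planning and branched transport]\label{thm:main}
For every regular catalogue with effective cost $\tau$ and all $\mu_+,\mu_-$ we have
\[
\inf_\F\J^\tau[\F]=\inf_{S,q}\Ur[S,q].
\]
If in addition $a=\tau'(0)$, then the following holds.
\begin{enumerate}
\item[(i)] Every street network of finite cost satisfies Assumption~\ref{ass}, and each minimizer $\F$ of its effort $\E_a$ satisfies $\J^\tau[\F]\le\Ur[S,q]$.
\item[(ii)] If the catalogue is complete, then for each mass flux $\F$ there is a street network with $S\subset\{m_\F>0\}$ and $\Ur[S,q]\le\J^\tau[\F]$. Hence, if the common value is finite, both problems have minimizers, and these induce one another.
\item[(iii)] If the catalogue is not complete, then the urban planning problem has no minimizer for some pair of Dirac masses $\mu_+,\mu_-$.
\end{enumerate}
\end{thm}

The condition $a=\tau'(0)$ corresponds to the normalization $a=\inf c^{-1}(0)$ in \cite{LSW}. Every transportation cost occurs in Theorem~\ref{thm:main}, and streets with a capacity $\kappa$ are enough to produce it.

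\begin{thm}[Geometry optimization for every subadditive cost]\label{thm:all}
Every transportation cost $\tau$ is the effective cost of a complete catalogue with $a=\tau'(0)$. Explicitly,
\[
\inf_\F\J^\tau[\F]=\min_{S,\kappa}\,\sup_b\;W_{d_{S,a,b}}(\mu_+,\mu_-)+\int_S\big(\tau(\kappa)-b\kappa\big)\dHa,
\]
where $S$ is rectifiable, $\kappa:S\to(0,\infty)$ is Borel with $\int_S(\kappa+\tau(\kappa))\dHa<\infty$, and $b:S\to[0,a]$ is bounded and lower semi-continuous.
\end{thm}

For concave $\tau$ one can use an uncongested catalogue instead and recovers \cite[Thm.\,1.3.4]{LSW}, see Remark~\ref{rem:concave}. The last result shows that this is possible for no other cost. This remains so if one gives up the equality of the values and adapts the catalogue to the data.

\begin{thm}[Uncongested streets characterize concavity]\label{thm:rigid}
For a transportation cost $\tau$ the following are equivalent.
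\begin{enumerate}
\item[(a)] $\tau$ is concave.
\item[(b)] There is a family of urban metrics $d_\iota$ and constants $P_\iota\in[0,\infty]$ such that $\inf_\F\J^\tau[\F]=\inf_\iota W_{d_\iota}(\mu_+,\mu_-)+P_\iota$ for all $\mu_+,\mu_-$.
\item[(c)] Whenever $\mu_++\mu_-$ is supported in at most six points, there are a regular uncongested catalogue, an optimal street network $(S,q)$ for it, and a minimizer $\F$ of $\J^\tau$ such that $\E_a[\F]=\T_a[S,q]$.
\end{enumerate}
\end{thm}

Two further consequences are derived in Section~\ref{sub:equiv}.
\begin{itemize}
\item Streets with $h(q,m)=\beta(q)m^p$ generate exactly those $\tau$ for which $s\mapsto\tau(s^{1/p})$ is concave (Corollary~\ref{cor:power}).
\item If $\tau'(0)<\infty$, then every optimal mass flux realizes the Wasserstein distance of an urban metric whose friction coefficient is the marginal cost, even if $\tau$ is not concave (Corollary~\ref{cor:marginal}).
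\end{itemize}

\subsection{Notation and known results}
We use the following conventions.
\begin{itemize}
\item For a Lipschitz path $\gamma:[0,1]\to\Cu$ the vector measure $\F_\gamma$ is given by $\langle\varphi,\F_\gamma\rangle=\int_0^1\varphi(\gamma)\cdot\dot\gamma\dd t$. Its divergence is $\delta_{\gamma(0)}-\delta_{\gamma(1)}$. For the straight path from $x$ to $y$ we write $\F_{xy}$.
\item Given a friction coefficient, $L(\gamma)=\int_0^1b(\gamma)|\dot\gamma|\dd t$. We have $\int b\dd|\F_\gamma|\le L(\gamma)$, with equality for injective $\gamma$. Changing $b$ on an $\Ha$-null set does not affect $L$.
\item The function $L$ is Borel for the uniform topology. Hence the sets $\{d_{S,a,b}<s\}$ are analytic, and $d_{S,a,b}$ is universally measurable.
\item The functions $h^*$, $h_a$ and $\omega_\lambda$ are Borel. Indeed, since $h(q,\cdot)$ is monotone, the suprema and the infimum defining them may be restricted to rational $m$ and rational $m'/m$, respectively.
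\item $\T_\lambda$, $\E_\lambda$ and $h_\lambda$ denote $\T_a$, $\E_a$ and $h_a$ with $a$ replaced by $\lambda$. They are non-decreasing in $\lambda$.
\end{itemize}

\begin{prop}[{Gilbert energy, \cite[Thm.\,3.1]{Sil} and \cite[Prop.\,2.32]{BW18}}]\label{prop:gilbert}
Every mass flux can be written as $\F=\xi_\F\Ha+\F^\perp$, where $\xi_\F$ is Borel, $S_\F=\{\xi_\F\ne0\}$ is rectifiable, $\xi_\F$ is tangent to $S_\F$ almost everywhere, and $|\F^\perp|$ vanishes on sets of finite $\Ha$-measure. With $m_\F=|\xi_\F|$, every transportation cost satisfies
\[
\J^\tau[\F]=\int_{S_\F}\tau(m_\F)\dHa+\tau'(0)|\F^\perp|(\Cu).
\]
\end{prop}

Since $\tau(m)\le\tau'(0)m$, it follows that
\begin{equation}\label{eq:gilbert}
\J^\tau[\F]\le\int_S\tau(m_\F)\dHa+\tau'(0)|\F|(\Cu\setminus S)\qquad\text{for all rectifiable }S,
\end{equation}
with equality if $\tau(m_\F)=\tau'(0)m_\F$ outside $S$. Taking $S=S_\F\cup S_\Gf$ gives $\J^\tau[\F+\Gf]\le\J^\tau[\F]+\J^\tau[\Gf]$.

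\begin{prop}[{Path decomposition, \cite[Thm.\,C]{Smi}}]\label{prop:smirnov}
For every mass flux $\F$ there is a finite measure $\eta$ on injective or constant Lipschitz paths in $\Cu$, with initial distribution $\mu_+$ and final distribution $\mu_-$, such that the mass flux $\F^\circ=\int\F_\gamma\dd\eta(\gamma)$ satisfies
\[
|\F^\circ|=\int|\F_\gamma|\dd\eta(\gamma)\le|\F|.
\]
\end{prop}

The constant paths account for the common part of $\mu_+$ and $\mu_-$. Passing from $\F$ to $\F^\circ$ increases neither $\J^\tau$ nor $\E_a$. By Tonelli's theorem, $m_{\F^\circ}(x)=\eta(\{\gamma\,|\,x\in\gamma([0,1])\})\le M$ almost everywhere on any rectifiable set.

\section{Travel cost on a congested network as min-cost flow}\label{sec:flow}
This section contains the proof of Theorem~\ref{thm:beckmann}. A catalogue and a street network $(S,q)$ are fixed. We first consider a single friction coefficient, then prove a compactness result, and finally combine the two by a minimax argument.

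\begin{rem}[Properties of $h_\lambda$]\label{rem:h}
For $\lambda<\infty$ the infimal convolution $h_\lambda(q,\cdot)$ is convex, non-decreasing and $\lambda$-Lipschitz. We have $h_\lambda\nearrow h_a$ as $\lambda\nearrow a$. For $a=\infty$, where $h_a=h$, this follows from the lower semi-continuity of $h(q,\cdot)$. Exchanging two suprema gives
\begin{equation}\label{eq:conj}
\sup_{m\ge0}\,bm-h_a(q,m)=h^*(q,b)\qquad\text{for all finite }b\in[0,a].
\end{equation}
\end{rem}

\subsection{Wasserstein distance for a fixed friction coefficient}
For lower semi-continuous $b$ the equality below is \cite[Thm.\,1.3.4]{LSWdual}. We need it for Borel $b$ and give a direct argument.

\begin{lem}[Linear Beckmann problem]\label{lem:linear}
Let $b$ be a friction coefficient and $d=d_{S,a,b}$. Then $W_d(\mu_+,\mu_-)\le\inf_\F\int_\Cu b\dd|\F|$, with equality if $a<\infty$.
\end{lem}
\begin{proof}
Given $\F$, take $\eta$ from Proposition~\ref{prop:smirnov}. The joint distribution of the endpoints has marginals $\mu_\pm$, so
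\[
W_d(\mu_+,\mu_-)\le\int L(\gamma)\dd\eta(\gamma)=\int b\dd|\F^\circ|\le\int b\dd|\F|.
\]
Now let $a<\infty$, so that $d(x,y)\le a|x-y|$. Let $\pi$ have marginals $\mu_\pm$ and let $\delta>0$. Partition $\Cu$ into finitely many Borel sets $A_i\ni x_i$ of diameter at most $\delta$, and choose paths $\gamma_{ij}$ from $x_i$ to $x_j$ with $L(\gamma_{ij})\le d(x_i,x_j)+\delta$. Then
\[
\F=\sum_{i,j}\pi(A_i\times A_j)\F_{\gamma_{ij}}+\sum_i\int_{A_i}\F_{xx_i}\dd(\mu_+-\mu_-)(x)
\]
is a mass flux between $\mu_+$ and $\mu_-$. Since $d(x_i,x_j)\le d+2a\delta$ on $A_i\times A_j$, we get $\int b\dd|\F|\le\int d\dd\pi+M(1+4a)\delta$.
\end{proof}

\subsection{Compactness of mass fluxes with bounded effort}
A sequence of fluxes on $S$ may converge to a flux outside $S$. Assumption~\ref{ass} ensures that such fluxes already pay almost the walking cost.

\begin{prop}[Compactness and lower bound]\label{prop:compact}
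Let Assumption~\ref{ass} be satisfied, let $a_k\in(0,a]$ converge to $a$, and let $\F_k$ be mass fluxes between $\mu_+$ and $\mu_-$. Then there is a mass flux $\F$ with $\E_a[\F]\le\liminf_k\E_{a_k}[\F_k]$.
\end{prop}
\begin{proof}
We may assume that $\E_{a_k}[\F_k]$ converges to some $\ell<\infty$. By Proposition~\ref{prop:smirnov} we may also assume that $\xi_k=\xi_{\F_k}$ satisfies $|\xi_k|\le M$. Let $\lambda\in(0,a)$ and let $K\subset S$ be Borel with $\Ha(K)<\infty$. The definitions imply $h_\lambda(q,m)\ge\lambda m-\omega_\lambda$ for $m\le M$. For large $k$ we therefore have
\begin{equation}\label{eq:coercive}
\E_{a_k}[\F_k]\ge\int_Kh_\lambda(q,|\xi_k|)\dHa+\lambda|\F_k|(\Cu\setminus K)-\int_{S\setminus K}\omega_\lambda\dHa.
\end{equation}
The choice $K=\emptyset$ shows that $|\F_k|(\Cu)$ is bounded. Along a subsequence, $\F_k$ converges weakly-$*$ to a mass flux $\F$, and $\xi_k\ws\zeta$ in $L^\infty(\Ha\mres S;\R^n)$.

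For each $K$ as above it follows that $\xi_k\rightharpoonup\zeta$ in $L^1(\Ha\mres K;\R^n)$ and
\[
\F_k\mres(\Cu\setminus K)\ws\F-\zeta\Ha\mres K=(\xi_\F-\zeta)\Ha\mres K+\F\mres(\Cu\setminus K).
\]
The first integral in \eqref{eq:coercive} is a convex and continuous function of $\xi_k\in L^1$, hence weakly lower semi-continuous. Consequently,
\begin{align*}
\ell&\ge\int_K\big(h_\lambda(q,|\zeta|)+\lambda|\xi_\F-\zeta|\big)\dHa+\lambda|\F|(\Cu\setminus K)-\int_{S\setminus K}\omega_\lambda\dHa\\
&\ge\int_Kh_\lambda(q,m_\F)\dHa+\lambda|\F|(\Cu\setminus S)-\int_{S\setminus K}\omega_\lambda\dHa,
\end{align*}
where we used that $h_\lambda(q,\cdot)$ is $\lambda$-Lipschitz. Letting $K$ increase to $S$ gives $\ell\ge\E_\lambda[\F]$. Monotone convergence as $\lambda\nearrow a$ completes the proof.
\end{proof}

\subsection{Travel cost as Beckmann problem}
For finite $a$ we exchange an infimum and a supremum, following the usual proof of the minimax theorem \cite{Fan}. The case $a=\infty$ is then obtained as a limit.

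\begin{proof}[Proof of Theorem~\ref{thm:beckmann}]
Let $Y$ be the convex set of friction coefficients with $\int_Sh^*(q,b)\dHa<\infty$. It contains $0$. Put
\[
\Lambda(\F,b)=\int_\Cu b\dd|\F|-\int_Sh^*(q,b)\dHa,\qquad B=\inf_\F\E_a[\F].
\]
By \eqref{eq:conj} we have $\Lambda(\F,b)\le\E_a[\F]$, so Lemma~\ref{lem:linear} yields $\T_a[S,q]\le B$. Under Assumption~\ref{ass}, Proposition~\ref{prop:compact} with $a_k=a$ shows that $B$ is attained. It remains to prove $\T_a[S,q]\ge B$.

\underline{Case $a<\infty$:} Here $B$ is finite, and $\Lambda$ is real-valued, convex in $\F$ and concave in $b$. Moreover,
\begin{equation}\label{eq:max}
\max_{b\in Y}\Lambda(\F,b)=\E_a[\F].
\end{equation}
Indeed, let $b(x)\in[0,a]$ be the right derivative of $h_a(q(x),\cdot)$ at $m_\F(x)$. Then $h^*(q,b)=bm_\F-h_a(q,m_\F)\le am_\F$ by \eqref{eq:conj}, so $b$ lies in $Y$ and gives equality.

Choose a finite measure $\nu$ with the same null sets as $\Ha\mres S$. For a mass flux $\F$ and $s<B$ consider
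\[
Y_{\F,s}=\{b\in Y\,|\,\Lambda(\F,b)\ge s\}\subset L^2(\nu).
\]
This set is convex and bounded. It is also closed: along an almost everywhere convergent sequence, dominated convergence applies to the first term of $\Lambda$ and Fatou's lemma to the second. Hence it is weakly compact.

We claim that these sets have the finite intersection property. Otherwise $Y_{\F_1,s}\cap\dots\cap Y_{\F_k,s}=\emptyset$ for some $\F_1,\dots,\F_k$ and some $s<B$. The convex set
\[
\{z\in\R^k\,|\,\text{there is }b\in Y\text{ with }z_i\le\Lambda(\F_i,b)\text{ for all }i\}
\]
is then disjoint from $[s,\infty)^k$. A separating hyperplane provides weights $\theta_i\ge0$ with sum $1$ such that $\sum_i\theta_i\Lambda(\F_i,b)\le s$ for all $b\in Y$. By convexity and \eqref{eq:max} we get $\E_a[\sum_i\theta_i\F_i]\le s<B$, a contradiction.

Thus some $b$ belongs to all $Y_{\F,s}$. By Lemma~\ref{lem:linear} it satisfies
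\[
W_{d_{S,a,b}}(\mu_+,\mu_-)-\int_Sh^*(q,b)\dHa=\inf_\F\Lambda(\F,b)\ge B.
\]

\underline{Case $a=\infty$:} Under Assumption~\ref{ass}, the first case and Proposition~\ref{prop:compact} give
\begin{equation}\label{eq:limit}
\T_\infty[S,q]\ge\sup_{k\in\mathbb N}\T_k[S,q]=\sup_{k\in\mathbb N}\inf_\F\E_k[\F]\ge B.
\end{equation}
This finishes the proof.
\end{proof}

\section{Urban planning formulation for subadditive costs}\label{sec:equiv}
We now prove Theorems~\ref{thm:main} and~\ref{thm:all}. The main difficulty is that the effective cost refers to bundles of lanes, whereas a street network has only one street at each point. The lanes must be moved apart without any error in the divergence, because for $a=\infty$ even a small error may be impossible to repair. Section~\ref{sub:segments} provides the tools for this, and Section~\ref{sub:push} identifies the optimal flux between two points.

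\subsection{Replacing a mass flux by segments}\label{sub:segments}
Flat chains can be replaced by countable sums of polyhedral chains with the same boundary and almost the same mass, and these can be placed away from a given measure \cite{AM}. For $1$-currents the relation to the Arens--Eells space is studied in \cite{ArB,BCTVW}. The next three lemmas are elementary versions of these facts.

\begin{lem}[Chords of a rectifiable set]\label{lem:chords}
Let $A$ be rectifiable with $\Ha(A)<\infty$, let $t$ be a Borel unit tangent field on $A$, and let $\delta>0$. There are countably many $x_l,y_l\in\Cu$ with
\[
\sum_l|x_l-y_l|\le(1+\delta)\Ha(A)\qquad\text{and}\qquad\dv\sum_l\F_{x_ly_l}=\dv(t\Ha\mres A).
\]
\end{lem}
\begin{proof}
Up to a null set, $A$ is a countable disjoint union of sets $\gamma(K)$, where $\gamma$ is an injective $C^1$ curve parameterized by arc length, $K\subset\R$ is compact with Lebesgue measure $|K|>0$, and $\dot\gamma=t(\gamma)$ on $K$. It is enough to treat one such set.

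Remove finitely many gaps of $K$ from $[\min K,\max K]$ so that the other gaps have total length at most $\delta|K|/2$. Finitely many compact intervals remain. The measure $t\Ha\mres\gamma(K)$ is the sum of the arcs of $\gamma$ over these intervals and of the reversed arcs over the gaps inside them. These arcs have total length at most $(1+\delta)|K|$, and their endpoints lie in $A$. Replace each of them by its chord.
\end{proof}

\begin{lem}[Segments for the diffuse part]\label{lem:diffuse}
Let $\F$ be a mass flux and $\delta>0$. There are countably many $x_l,y_l\in\Cu$ and $v_l>0$ with
\[
\sum_lv_l|x_l-y_l|\le(1+\delta)|\F^\perp|(\Cu)\qquad\text{and}\qquad\dv\sum_lv_l\F_{x_ly_l}=\dv\F^\perp.
\]
\end{lem}
\begin{proof}
We may assume $\F^\perp\neq0$. On the divergences of vector measures on $\Cu$ consider the norm
\[
\|T\|=\sup\{\langle\varphi,T\rangle\,|\,\varphi\in C^\infty(\R^n),\,|\nabla\varphi|\le1\},
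\]
which satisfies $\|\dv\Gf\|\le|\Gf|(\Cu)$. Let $D$ be the subspace of finitely supported measures on $\Cu$ with total mass zero. Its closure contains $\mu_+-\mu_-$. It also contains $\dv(\xi_\F\Ha)$, as one sees by approximating $m_\F$ in $L^1$ with simple functions and applying Lemma~\ref{lem:chords}. Hence it contains $\dv\F^\perp$.

By telescoping, $\dv\F^\perp=\sum_kT_k$ with $T_k\in D$ and $\sum_k\|T_k\|\le(1+\delta)|\F^\perp|(\Cu)$. By Kantorovich--Rubinstein duality each $T_k$ is a finite sum $\sum_lv_l(\delta_{x_l}-\delta_{y_l})$ with $\sum_lv_l|x_l-y_l|=\|T_k\|$.
\end{proof}

\begin{lem}[Separating segments]\label{lem:bend}
Let $Z$ be rectifiable, let $x_l\ne y_l$ be countably many pairs in $\Cu$ (repetitions are allowed), and let $\delta>0$. There are injective polygonal paths $\gamma_l$ in $\Cu$ from $x_l$ to $y_l$, of length at most $(1+\delta)|x_l-y_l|$, which meet $Z$ and each other in $\Ha$-null sets.
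\end{lem}
\begin{proof}
We choose the paths successively. Since $n\ge2$, there is a short segment in $\Cu$ which starts at $(x_l+y_l)/2$ and is not parallel to $y_l-x_l$. For $z$ on this segment the paths $[x_l,z]\cup[z,y_l]$ obey the length bound, and any two of them share only their endpoints. The measure $\Ha$ is $\sigma$-finite on $Z\cup\gamma_1\cup\dots\cup\gamma_{l-1}$. So only countably many of these paths meet that set in positive measure, and we take any other one.
\end{proof}

\begin{prop}[Splitting a mass flux into lanes]\label{prop:lanes}
Consider a regular catalogue with effective cost $\tau$. For every mass flux $\F$ with $\J^\tau[\F]<\infty$ and every $\delta>0$ there are a street network $(S,q)$ and a mass flux $\Gf$ between the same measures with
\[
\E_a[\Gf]+\int_Sc(q)\dHa\le(1+\delta)^4\J^\tau[\F].
\]
\end{prop}
\begin{proof}
Regard walking as an additional type $\star$ with $c(\star)=0$ and $h(\star,m)=am$. For each $w>0$ fix a finite bundle of types $q_i(w)\in Q\cup\{\star\}$ and loads $m_i(w)>0$, $i\ge1$, such that
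\begin{equation}\label{eq:bundle}
\sum_im_i(w)=w,\qquad\sum_i\big(c(q_i(w))+h(q_i(w),m_i(w))\big)\le(1+\delta)\tau(w).
\end{equation}
Being monotone and lower semi-continuous, $\tau$ is left-continuous. Hence there is an interval $I_w=(w',w]$ with $0<w'<w$ such that
\begin{equation}\label{eq:interval}
m>w-m_1(w)\qquad\text{and}\qquad\tau(w)\le(1+\delta)\tau(m)\qquad\text{for all }m\in I_w.
\end{equation}
Countably many of these intervals cover $(0,\infty)$. Indeed, countably many cover the union of their interiors. The points $w$ outside this union are countable, because their intervals $I_w$ have disjoint interiors.

We can thus partition $S_\F$ into Borel sets $A_j$ with $m_\F\in I_{w_j}$ on $A_j$. By \eqref{eq:interval},
\begin{equation}\label{eq:sum}
\sum_j\tau(w_j)\Ha(A_j)\le(1+\delta)\int_{S_\F}\tau(m_\F)\dHa,
\end{equation}
so each $A_j$ has finite length. Let $t=\xi_\F/m_\F$ on $S_\F$. We define three kinds of lanes, each with a type and a load.
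\begin{enumerate}
\item The set $A_j$, oriented by $t$, gets the type $q_1(w_j)$ and the variable load $m_\F-w_j+m_1(w_j)\in(0,m_1(w_j)]$.
\item For each $j$ and each index $i\ge2$ of the bundle of $w_j$, take a copy of the chords of $A_j$ from Lemma~\ref{lem:chords}. These get the type $q_i(w_j)$ and the load $m_i(w_j)$.
\item For each segment $[x_l,y_l]$ from Lemma~\ref{lem:diffuse} and each index $i$ of the bundle of $v_l$, take a copy of the segment. It gets the type $q_i(v_l)$ and the load $m_i(v_l)$.
\end{enumerate}
Replace all segments by the paths of Lemma~\ref{lem:bend} with $Z=S_\F$. The lanes are then disjoint up to null sets. Let $\Gf$ be the sum of all oriented lanes, weighted with their loads. This series converges in total variation, since the masses of its terms add up to at most $(1+\delta)^2|\F|(\Cu)$. For each $j$ the lanes of the first two kinds together have divergence $\dv(\F\mres A_j)$, and those of the third kind have total divergence $\dv\F^\perp$. Hence $\dv\Gf=\dv\F$.

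Let $S$ be the union of the lanes whose type is not $\star$, and let $q$ be their type. Using $h_a\le h$, the monotonicity of $h(q,\cdot)$ and \eqref{eq:bundle}, we obtain
\[
\E_a[\Gf]+\int_Sc(q)\dHa\le(1+\delta)^3\sum_j\tau(w_j)\Ha(A_j)+(1+\delta)^2\sum_l\tau(v_l)|x_l-y_l|.
\]
The last sum is at most $(1+\delta)\tau'(0)|\F^\perp|(\Cu)$. The claim now follows from \eqref{eq:sum} and Proposition~\ref{prop:gilbert}.
\end{proof}

\subsection{Deformation of mass fluxes}\label{sub:push}
The following standard estimate will also be used in Section~\ref{sec:rigid}. For a mass flux of finite cost we write
\[
\varrho_\F=\tau(m_\F)\Ha\mres S_\F+\tau'(0)|\F^\perp|.
\]
This measure has total mass $\J^\tau[\F]$ and the same null sets as $|\F|$.

\begin{lem}[Image of a mass flux]\label{lem:push}
Let $\F=t|\F|$ be a mass flux of finite cost, and let $\Phi\in C^1(\R^n;\R^n)$ map $\Cu$ into itself. Then $\Gf=\Phi_\#((D\Phi\,t)|\F|)$ satisfies
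\[
\dv\Gf=\Phi_\#(\mu_+-\mu_-)\qquad\text{and}\qquad\J^\tau[\Gf]\le\int|D\Phi\,t|\dd\varrho_\F.
\]
\end{lem}
\begin{proof}
The first identity is the chain rule. By the area formula, $|\Gf|\le\theta\Ha+\nu$, where $\theta(y)=\sum_{\Phi(x)=y}m_\F(x)$ and $\nu=\Phi_\#(|D\Phi\,t||\F^\perp|)$. Apply \eqref{eq:gilbert} to $\Gf$ and a rectifiable set containing $\Phi(S_\F)$. Since $\tau(m_\Gf)\le\tau(\theta)+\tau'(0)(m_\Gf-\theta)_+$, this gives
\[
\J^\tau[\Gf]\le\int\tau(\theta)\dHa+\tau'(0)\nu(\Cu).
\]
By lower semi-continuity $\tau$ is countably subadditive. A second use of the area formula therefore bounds the integral by $\int_{S_\F}\tau(m_\F)|D\Phi\,t|\dHa$.
\end{proof}

\begin{corr}[Transport between two points]\label{cor:dipole}
Let $\mu_+=m\delta_x$ and $\mu_-=m\delta_y$, where $x\ne y$ lie on the first coordinate axis. Then $m\F_{xy}$ is the only minimizer of $\J^\tau$, and the minimum is $\tau(m)|x-y|$.
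\end{corr}
\begin{proof}
A compactly supported measure $\nu$ with $\partial_1\nu=0$ vanishes. So $m\F_{xy}$ is the only mass flux parallel to the axis. Let $\F=t|\F|$ have finite cost and let $\Phi$ be the projection onto the axis. Then $\Gf=m\F_{xy}$ in Lemma~\ref{lem:push}, and
\[
\tau(m)|x-y|\le\int|t_1|\dd\varrho_\F\le\J^\tau[\F].
\]
Equality forces $\F$ to be parallel to the axis.
\end{proof}

\subsection{Branched transport problem as congested urban planning problem}\label{sub:equiv}
We can now compare the two problems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\underline{$\inf\J^\tau\ge\inf\Ur$:} This follows from Proposition~\ref{prop:lanes} and the inequality $\T_a[S,q]\le\E_a[\Gf]$ of Theorem~\ref{thm:beckmann}.

\underline{$\inf\J^\tau\le\inf\Ur$ and (i):} Put $a_0=\tau'(0)$. Since $\tau(m)\le am$, we have $a_0\le a$. For $0\le m'\le m$, subadditivity gives $\tau(m)\le c(q)+h(q,m')+a_0(m-m')$, that is,
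\begin{equation}\label{eq:young}
\tau(m)\le c(q)+h_{a_0}(q,m).
\end{equation}
Together with \eqref{eq:gilbert} this shows that every street network and every mass flux satisfy
\begin{equation}\label{eq:lower}
\J^\tau[\F]\le\E_{a_0}[\F]+\int_Sc(q)\dHa.
\end{equation}
Now let $\Ur[S,q]<\infty$. As $\T_a\ge0$, the function $c(q)$ is integrable on $S$. Given $\lambda\in(0,a_0)$, choose $m_\lambda\in(0,M]$ with $\tau(m)\ge\lambda m$ on $[0,m_\lambda]$. Then $\lambda m-h(q,m)\le c(q)$ on this interval. The left-hand side is concave in $m$ and vanishes at $0$, so
\[
\omega_\lambda\le\frac M{m_\lambda}\,c(q).
\]
Thus Assumption~\ref{ass} holds with $a_0$ in place of $a$. By Theorem~\ref{thm:beckmann} the effort $\E_{a_0}$ has a minimizer, and each minimizer $\F$ satisfies $\E_{a_0}[\F]=\T_{a_0}[S,q]\le\T_a[S,q]$. Hence \eqref{eq:lower} yields $\J^\tau[\F]\le\Ur[S,q]$.

\underline{(ii):} The set $\{(m,q)\,|\,c(q)+h_a(q,m)=\tau(m)\}$ is Borel. By completeness its projection contains $\{m\,|\,\tau(m)<am\}$. The Jankov--von Neumann theorem \cite[Thm.\,18.1]{Kec} provides a universally measurable selection $m\mapsto\hat q(m)$ on the projection. Given $\F$, let $S=\{\tau(m_\F)<am_\F\}$, and let $q$ be a Borel map equal to $\hat q(m_\F)$ almost everywhere on $S$. Equality holds in \eqref{eq:gilbert} for this $S$, so
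\[
\Ur[S,q]\le\E_a[\F]+\int_Sc(q)\dHa=\int_S\tau(m_\F)\dHa+a|\F|(\Cu\setminus S)=\J^\tau[\F].
\]
The statement about minimizers follows from this, (i) and \cite[Thm.\,2.10]{BW18}.

\underline{(iii):} By \eqref{eq:young} there is $m>0$ with $\tau(m)<am$ and $\tau(m)<c(q)+h_a(q,m)$ for all $q\in Q$. Take $\mu_\pm$ as in Corollary~\ref{cor:dipole} and suppose that $(S,q)$ is optimal. By (i) its effort has a minimizer, which also minimizes $\J^\tau$ and hence equals $m\F_{xy}$. Therefore
\[
\Ur[S,q]\ge\int_{S\cap[x,y]}\big(c(q)+h_a(q,m)\big)\dHa+am\Ha([x,y]\setminus S)>\tau(m)|x-y|,
\]
which contradicts the equality of the infima.
\end{proof}

To construct catalogues we use the following observation. Let $\tau$ be a transportation cost and suppose that
\begin{equation}\label{eq:generate}
a=\tau'(0)\qquad\text{and}\qquad\tau(m)=\min_{q\in Q}\,c(q)+h(q,m)\quad\text{for all }m>0.
\end{equation}
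By subadditivity no bundle costs less than $\tau(m)$. So $\tau$ is the effective cost, and the catalogue is complete by \eqref{eq:young}.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $Q=(0,\infty)$, $c=\tau$ and $a=\tau'(0)$. Let $h(\kappa,m)$ be $0$ for $m\le\kappa$ and $\infty$ otherwise. Then \eqref{eq:generate} holds and $h^*(\kappa,b)=b\kappa$. If $\F$ is a minimizer of finite cost, then $(S,\kappa)=(S_\F,m_\F)$ has the required integrability and satisfies
\[
\Ur[S,\kappa]\le\E_a[\F]+\int_S\tau(\kappa)\dHa=\J^\tau[\F].
\]
By Theorem~\ref{thm:main} it is optimal. If there is no flux of finite cost, then all networks, including the empty one, have infinite cost.

It remains to check that bounded lower semi-continuous $b$ suffice in the definition of $\T_a[S,\kappa]$ when $\kappa+\tau(\kappa)$ is integrable. The previous proof shows that Assumption~\ref{ass} holds, so bounded $b$ suffice by \eqref{eq:limit}. Let $b\le N$ with finite $N\le a$. By the Vitali--Carath\'eodory theorem there are lower semi-continuous $b'$ with $b\le b'\le N$ and $\int_S(b'-b)\kappa\dHa$ arbitrarily small. Replacing $b$ by $b'$ does not decrease the Wasserstein distance.
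\end{proof}

We close the section with some consequences and examples.

\begin{rem}[The concave case]\label{rem:concave}
Let $\tau$ be concave and $a=\tau'(0)$. Take $Q=[0,a]\cap\R$, $h(q,m)=qm$ and $c(q)=\sup_m\tau(m)-qm$. Then \eqref{eq:generate} holds, with the minimum attained at the right derivative $q=\tau'_+(m)$. Theorem~\ref{thm:main} thus gives \cite[Thm.\,1.3.4]{LSW}. The friction coefficient $\tau'_+(m_\F)$ is lower semi-continuous, as required there, once $\F$ and $m_\F$ are chosen as in \cite[Cor.\,3.1.7]{LSW}.
\end{rem}

\begin{rem}[Lower semi-continuity of the effective cost]\label{rem:regular}
If $\tau(0+)=0$, for instance if $a<\infty$, then monotonicity and subadditivity make $\tau$ continuous. If $\tau(0+)>0$, then $a=\infty$ and bundles of bounded cost have a bounded number of lanes. Passing to the limit in their loads shows that $\tau$ is lower semi-continuous whenever $m\mapsto\inf_qc(q)+h(q,m)$ is lower semi-continuous on $(0,\infty)$. This covers all finite catalogues and all uncongested ones.
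\end{rem}

\begin{corr}[Power-law congestion]\label{cor:power}
Let $p\in[1,\infty)$. A transportation cost $\tau$ is the effective cost of a catalogue with $h(q,m)=\beta(q)m^p$, $\beta:Q\to[0,\infty)$, if and only if $s\mapsto\tau(s^{1/p})$ is concave. In that case the catalogue can be chosen complete with $a=\tau'(0)$.
\end{corr}
\begin{proof}
Write $m_i=\theta_im$ in Definition~\ref{def:eff}. For fixed fractions $\theta_i$ and types $q_i$ the cost of the bundle is a concave function of $s=m^p>0$, and so is the infimum. As $\tau\ge0=\tau(0)$, concavity extends to $s=0$. Conversely, take $Q=[0,\infty)$, $\beta(q)=q$, $c(q)=\sup_m\tau(m)-qm^p$ and $a=\tau'(0)$. A supergradient of $s\mapsto\tau(s^{1/p})$ at $m^p$ attains the minimum in \eqref{eq:generate}.
\end{proof}

If $a=\tau'(0)<\infty$, then $\tau$ is $a$-Lipschitz. Its Clarke subdifferential at $m>0$ is an interval $[b_-(m),b_+(m)]\subset[0,a]$ with semi-continuous endpoints. For continuously differentiable $\tau$ it reduces to $\tau'(m)$.

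\begin{corr}[Marginal cost as friction coefficient]\label{cor:marginal}
Let $a=\tau'(0)<\infty$, let $\F$ minimize $\J^\tau$, and put $S=S_\F$. There is a friction coefficient with $b_-(m_\F)\le b\le b_+(m_\F)$ almost everywhere on $S$ such that
\[
W_{d_{S,a,b}}(\mu_+,\mu_-)=\int_\Cu b\dd|\F|,\qquad
\J^\tau[\F]=W_{d_{S,a,b}}(\mu_+,\mu_-)+\int_S\big(\tau(m_\F)-bm_\F\big)\dHa.
\]
\end{corr}
\begin{proof}
Consider the types $\kappa>0$ with $h(\kappa,m)=b_-(\kappa)m+(b_+(\kappa)-b_-(\kappa))(m-\kappa)_+$ and the network $(S,m_\F)$. Then $h_a=h$ and
\[
\limsup_{s\searrow0}\frac{\tau(\kappa+s(m-\kappa))-\tau(\kappa)}s\le h(\kappa,m)-h(\kappa,\kappa).
\]
Let $\Gf$ be any mass flux and $s\in(0,1)$. Comparing $\F$ with $(1-s)\F+s\Gf$ and using \eqref{eq:gilbert}, we get
\[
0\le\int_S\frac{\tau(m_\F+s(m_\Gf-m_\F))-\tau(m_\F)}s\dHa+a(|\Gf|-|\F|)(\Cu\setminus S).
\]
The integrand is bounded by $a|m_\Gf-m_\F|$, so Fatou's lemma gives $\E_a[\F]\le\E_a[\Gf]$. For the maximizer $b$ from Theorem~\ref{thm:beckmann} it follows that
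\[
\E_a[\F]=W_{d_{S,a,b}}(\mu_+,\mu_-)-\int_Sh^*(m_\F,b)\dHa\le\int_\Cu b\dd|\F|-\int_Sh^*(m_\F,b)\dHa\le\E_a[\F].
\]
Equality in the first inequality gives the two formulas. Equality in the second says that $b$ is almost everywhere a subgradient of $h(m_\F,\cdot)$ at $m_\F$, which is the claimed bound.
\end{proof}

\begin{examp}[A single pipe]
Let there be one street type, with capacity $1$, no friction and maintenance cost $1$. For $a=\infty$ the effective cost is $\lceil m\rceil$, which no power law generates. The catalogue is not complete: for a mass $2$ between two points, the two pipes cannot both be straight.

For $a=2$ we obtain $\tau(m)=\min_{k\in\mathbb N_0}k+2(m-k)_+$. Let $\mu_+=\frac54\delta_x$ and $\mu_-=\frac54\delta_y$ as in Corollary~\ref{cor:dipole}. A single pipe $S=[x,y]$ is then optimal, with cost $\frac32|x-y|$. A constant $b\in[0,2]$ yields the value $(\frac54b+1-b)|x-y|$, so the supremum is attained at $b=2$. This toll makes the commuters indifferent between the pipe and walking.
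\end{examp}

\section{Necessity of congestion for non-concave costs}\label{sec:rigid}
In this section we prove Theorem~\ref{thm:rigid}. The idea is that the angles at a junction reveal ratios of costs, a fact going back to Gilbert \cite{Gil}. Optimal fluxes for a non-concave cost may contain loops and are hard to determine. We avoid determining them by describing a common minimizer from the side of the concave cost.

\subsection{Transport between three points}
Let $x_1,x_2,y\in\Cu$ be non-collinear and $u,v>0$. Consider
\begin{equation}\label{eq:triangle}
\mu_+=u\delta_{x_1}+v\delta_{x_2},\qquad\mu_-=(u+v)\delta_y.
\end{equation}
For a transportation cost $\tau$ the function
\[
f_\tau(z)=\tau(u)|z-x_1|+\tau(v)|z-x_2|+\tau(u+v)|z-y|
\]
is strictly convex on $\R^n$. Its minimizer $z_\tau$ lies in the convex hull of the three points. Joining the points to $z_\tau$ by segments shows $\min\J^\tau\le f_\tau(z_\tau)$.

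\begin{lem}[Common minimizers have a common junction]\label{lem:junction}
Let $\tau$ and $\sigma$ be transportation costs with $\sigma$ concave. If $\J^\tau$ and $\J^\sigma$ have a common minimizer for the data \eqref{eq:triangle}, then $z_\tau=z_\sigma$.
\end{lem}
\begin{proof}
Let $\F$ be a common minimizer. By Proposition~\ref{prop:smirnov} we may assume $\F=\int\F_\gamma\dd\eta$ and $|\F|=\int|\F_\gamma|\dd\eta$. Put $S=S_\F$, $a=\sigma'(0)$, $b=\sigma'_+(m_\F)$ and $d=d_{S,a,b}$. Then $\int b\dd|\F|\le\J^\sigma[\F]<\infty$. By \eqref{eq:gilbert} and concavity, every mass flux $\Gf$ satisfies
\begin{equation}\label{eq:linearize}
\J^\sigma[\Gf]-\J^\sigma[\F]\le\int b\dd|\Gf|-\int b\dd|\F|.
\end{equation}
The left-hand side is nonnegative. Testing with $\Gf=u\F_{\gamma_1}+v\F_{\gamma_2}$ for arbitrary paths $\gamma_i$ from $x_i$ to $y$, we find
\[
\int b\dd|\F|\le u\,d(x_1,y)+v\,d(x_2,y)\le\int L(\gamma)\dd\eta(\gamma)=\int b\dd|\F|.
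\]
Hence $\eta$-almost every path is a shortest path for $d$.

Let $\gamma_1,\gamma_2$ be any injective shortest paths from $x_1,x_2$ to $y$, and let $z$ be the first point of $\gamma_2$ which lies on $\gamma_1$. The path $\tilde\gamma_2$ that follows $\gamma_2$ up to $z$ and $\gamma_1$ afterwards is again shortest. So \eqref{eq:linearize} shows that $\Gf=u\F_{\gamma_1}+v\F_{\tilde\gamma_2}$ minimizes $\J^\sigma$. This flux consists of three possibly degenerate arcs with loads $u$, $v$ and $u+v$, which meet only in $z$. Therefore
\[
f_\sigma(z)\le\J^\sigma[\Gf]\le f_\sigma(z_\sigma).
\]
It follows that $z=z_\sigma$ and that the three arcs are straight. In particular, $\gamma_1$ is the polygon through $x_1,z_\sigma,y$. By symmetry, $\gamma_2$ is the polygon through $x_2,z_\sigma,y$.

Thus $\F=u\F_{x_1z_\sigma}+v\F_{x_2z_\sigma}+(u+v)\F_{z_\sigma y}$ with non-overlapping segments. Since $\F$ minimizes $\J^\tau$, we conclude $f_\tau(z_\sigma)=\J^\tau[\F]\le f_\tau(z_\tau)$.
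\end{proof}

Let $r=\frac1{10}$ and $o_{1,2}=(\pm\frac12,0,\dots,0)$. Two configurations near these points do not interact.

\begin{lem}[Separated configurations]\label{lem:decouple}
Let $\mu_\pm=\mu^1_\pm+\mu^2_\pm$, where $\mu^i_+$ and $\mu^i_-$ have equal mass and finite support in $\overline{B_r(o_i)}$. Put $B^i=\overline{B_{4r}(o_i)}$. If $\F$ minimizes $\J^\tau$ for some transportation cost $\tau$, then $\F\mres B^i$ minimizes $\J^\tau$ between $\mu^i_+$ and $\mu^i_-$.
\end{lem}
\begin{proof}
The balls $B^i$ are disjoint subsets of $\Cu$. Choose a $C^1$ function $\chi\ge0$ with $|\chi'|\le1$, $\chi(s)=s$ for $0\le s\le r$, and $\chi(s)=0$ for $s\ge4r$. The map
\[
\Phi_i(x)=o_i+\chi(|x-o_i|)\frac{x-o_i}{|x-o_i|}
\]
is $C^1$ and $1$-Lipschitz. It is the identity on $\overline{B_r(o_i)}$ and constant outside $B^i$. By Lemma~\ref{lem:push} it produces a flux $\Gf_i$ with divergence $\mu^i_+-\mu^i_-$ and $\J^\tau[\Gf_i]\le\varrho_\F(B^i)$.

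Comparing $\F$ with $\Gf_1+\Gf_2$ shows that $\varrho_\F$, and hence $|\F|$, is concentrated on $B^1\cup B^2$. So $\F\mres B^i$ has divergence $\mu^i_+-\mu^i_-$, and the costs of the two parts add up to $\J^\tau[\F]$. Since $\J^\tau$ is subadditive, improving either part would improve $\F$.
\end{proof}

\subsection{Detecting non-concavity with two triangles}

\begin{prop}[No common minimizer]\label{prop:six}
Let $\tau$ be a non-concave transportation cost. There are $\mu_+$ with four atoms and $\mu_-$ with two atoms such that no minimizer of $\J^\tau$ minimizes $\J^\sigma$ for any concave transportation cost $\sigma$.
\end{prop}
\begin{proof}
Call a pair $u,v>0$ \emph{strict} if $\tau(u+v)<\tau(u)+\tau(v)$, and \emph{additive} otherwise. We first assign to each pair a configuration \eqref{eq:triangle} around a centre $o\in\{o_1,o_2\}$.

For a strict pair, $\tau(u)$, $\tau(v)$ and $\tau(u+v)$ are the side lengths of a non-degenerate triangle. So there are pairwise linearly independent unit vectors with $\tau(u)e_1+\tau(v)e_2+\tau(u+v)e_3=0$. Put $x_1=o+re_1$, $x_2=o+re_2$ and $y=o+re_3$. Then $\nabla f_\tau(o)=0$, so $z_\tau=o$. The linear relation between the $e_i$ is unique up to a factor. Thus $z_\sigma=z_\tau$ implies
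\begin{equation}\label{eq:strict}
\frac{\sigma(u)}{\tau(u)}=\frac{\sigma(v)}{\tau(v)}=\frac{\sigma(u+v)}{\tau(u+v)}.
\end{equation}

For an additive pair and an angle $\alpha\in(0,\frac\pi2)$, put $y=o$ and $x_{1,2}=o+r(\cos\alpha,\pm\sin\alpha,0,\dots,0)$. The triangle inequality gives $z_\tau=y$. If $z_\sigma=y$, then the one-sided derivative of $f_\sigma$ at $y$ in the first coordinate direction is nonnegative, that is,
\begin{equation}\label{eq:additive}
(\sigma(u)+\sigma(v))\cos\alpha\le\sigma(u+v).
\end{equation}

We will place one such configuration at $o_1$ and another at $o_2$. Suppose that $\J^\tau$ and $\J^\sigma$, with $\sigma$ concave, have a common minimizer for the combined data. By Lemmas~\ref{lem:decouple} and~\ref{lem:junction}, the relation \eqref{eq:strict} or \eqref{eq:additive} then holds for each of the two pairs. It remains to choose the pairs, independently of $\sigma$, so that this is impossible.

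Since $\tau\ge0=\tau(0)$, the function $\tau$ is not concave on $(0,\infty)$. So there are $0<m_1<m_2<s$ with
\begin{equation}\label{eq:violation}
\tau(m_2)<\frac{s-m_2}{s-m_1}\tau(m_1)+\frac{m_2-m_1}{s-m_1}\tau(s).
\end{equation}

\underline{Both pairs $(m_i,s-m_i)$ are strict:} We use these two pairs. By \eqref{eq:strict} the ratio $\sigma/\tau$ has the same value at $m_1$, $m_2$ and $s$. Then $\sigma$ also satisfies \eqref{eq:violation}, which contradicts its concavity.

\underline{One of the pairs, say $(u,v)$, is additive:} There is a strict pair $(u',v')$ with $u'+v'\le s$. Otherwise $\tau$ would be additive and monotone on $[0,s]$, hence linear there, in contradiction to \eqref{eq:violation}. Put
\[
\vartheta=\frac{\tau(u')+\tau(v')}{\tau(u'+v')}-1>0
\]
and choose $\alpha$ so small that
\begin{equation}\label{eq:alpha}
\frac{2s}{\min(u,v)}\Big(\frac1{\cos\alpha}-1\Big)<\vartheta\,\frac{u'+v'}s.
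\end{equation}
We use the pairs $(u,v)$ and $(u',v')$. Normalize $\sigma(s)=1$. The function $\psi(m)=\sigma(m)-m/s$ is concave and nonnegative on $[0,s]$. Using this, $u+v=s$ and \eqref{eq:additive}, we get
\[
\frac{\min(u,v)}s\sup_{[0,s]}\psi\le\psi(u)\le\psi(u)+\psi(v)\le\frac1{\cos\alpha}-1.
\]
On the other hand, \eqref{eq:strict} for $(u',v')$ gives
\[
\vartheta\,\frac{u'+v'}s\le\vartheta\,\sigma(u'+v')=\psi(u')+\psi(v')-\psi(u'+v')\le2\sup_{[0,s]}\psi.
\]
The two estimates contradict \eqref{eq:alpha}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
\underline{(a)$\Rightarrow$(b),(c):} Apply Theorems~\ref{thm:main} and~\ref{thm:beckmann} to the complete uncongested catalogue of Remark~\ref{rem:concave}. The family in (b) is indexed by the street networks, and $P_\iota$ is the total maintenance cost.

\underline{(b)$\Rightarrow$(a):} For the data of Corollary~\ref{cor:dipole} we obtain $\tau(m)|x-y|=\inf_\iota m\,d_\iota(x,y)+P_\iota$ for all $m>0$. The right-hand side is concave in $m$.

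\underline{(c)$\Rightarrow$(a):} Suppose that $\tau$ is not concave and apply (c) to the data of Proposition~\ref{prop:six}. The effective cost $\sigma$ of the resulting catalogue is concave by Corollary~\ref{cor:power} with $p=1$. By \eqref{eq:lower} and Theorem~\ref{thm:main}, the minimizer $\F$ of $\J^\tau$ provided by (c) satisfies
\[
\J^\sigma[\F]\le\E_a[\F]+\int_Sc(q)\dHa=\Ur[S,q]=\inf\J^\sigma.
\]
This contradicts Proposition~\ref{prop:six}.
\end{proof}

\end{document}
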